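# One-Way Links Slow Saddle Escape in Gradient Tracking: The Exact Worst-Case Exponent for Quadratic Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent with stepsize $\alpha$ leaves a strict saddle of curvature $-\gamma$ at rate $\alpha\gamma$. An isotropic perturbation in dimension $d$ therefore takes about $(\alpha\gamma)^{-1}\log d$ iterations to become effective. We show that neither statement carries over to gradient tracking on directed networks, and we determine what replaces them. We consider a fixed network, exact gradients, quadratic local objectives, and any stepsize below a network-dependent threshold. For small $\alpha\gamma$ (at most $1/\log d$ and at least a small negative power of $d$), the worst-case instability rate is $\Theta(\alpha\gamma\,d^{-a})$ and the worst-case escape time is $\Theta((\alpha\gamma)^{-1}\log^{1+a}d)$. The lower bound on the time holds for every clipping threshold and noise period, and it is attained without clipping. We give a formula for $a$. It vanishes exactly when the two mixing matrices make $(I-\mathbf C)(I-\mathbf R)$ symmetric, which is impossible if all links are one-way. At larger stepsizes that still guarantee first-order convergence, three agents suffice to bring the exponent in the lower bounds arbitrarily close to $1$.

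## 1 Introduction

In distributed optimization, $N$ agents that communicate only with their neighbors solve

$$\min_{x\in\mathbb R^d}F(x)=\frac1N\sum_{i=1}^Nf_i(x),\tag{1}$$

where only agent $i$ knows $f_i$. For nonconvex $F$, their progress depends on how quickly they leave saddle points.

Anonymous (n.d.) studies gradient tracking over directed graphs with clipped trackers and periodic Gaussian noise. That paper states an escape time of $\mathcal O(1/\epsilon)$ and a total complexity of $\mathcal O(\epsilon^{-3})$, using a stepsize of order $\epsilon$. As in the centralized proof of Jin et al. (2021), its argument rests on a perturbation growing by a factor of about $1+\alpha\gamma$ per iteration. The natural route to a better result is to use a constant stepsize, which gradient tracking permits, and to recover the centralized escape time $(\alpha\gamma)^{-1}\log d$ up to a network-dependent constant.

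We show that this is impossible on a large class of networks, already for quadratic $f_i$. Near a shallow saddle, the network average moves as if

$$M(\hat x^{k+1}-\hat x^k)\approx-\alpha\nabla F(\hat x^k),$$

where the matrix $M$ depends on the network and on the local Hessians. Directed communication gives $M$ a skew-symmetric part made of commutators of these Hessians. This part has size only $\mathcal O(\alpha^2)$ and does not disturb first-order convergence. However, it can cost a constant factor of instability on each of $\log d$ scales of negative curvature, and these factors multiply.

### 1.1 Our Contributions

The first three results concern quadratic objectives and exact gradients, for stepsizes and curvatures below network-dependent thresholds. Their exponents carry an error $\mathcal O(\alpha\gamma)$, which affects only constants in the range given in the abstract.

- **Instability rate.** The spectral radius of the iteration at a strict saddle can be as small as $1+\Theta(\alpha\gamma d^{-a})$, and no smaller (Theorem 4.1).
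- **Escape time.** The worst-case escape time is $\Theta((\alpha\gamma)^{-1}\log^{1+a}d)$. Within this stepsize range, clipping does not improve it (Theorems 4.2 and 4.3).
- **Which networks are affected.** We characterize the networks with $a>0$ (Proposition 3.2). On them, even the best stepsize loses a factor $\Theta(\sqrt{\log\log d})$ against gradient descent (Corollary 4.4).
- **Large exponents.** For every $b<1$, we give a three-agent network and a convergent stepsize for which the lower bounds hold with exponent $b$ (Theorem 5.1).

### 1.2 Related Work

**Distributed Optimization.** Without noise and clipping, the iteration is a push–pull method (Pu et al., 2021). Alghunaim et al. (2026) study how nonsymmetric mixing affects the network factors in first-order bounds. Here the network is fixed, and nonsymmetry changes the dependence on $d$.

**Saddle-Point Avoidance.** Daneshmand et al. (2020) prove almost sure saddle avoidance for gradient tracking under suitable weights and random initialization. Tziotis et al. (2020) and Xian & Huang (2023) give finite-time upper bounds for perturbed variants. Vlaski & Sayed (2021) obtain an escape time logarithmic in the dimension for diffusion with a sufficiently small stepsize. Simchowitz et al. (2017) show that a factor $\log d$ is needed to find negative curvature from matrix–vector products. We know of no earlier superlogarithmic lower bound for gradient tracking on quadratics. Skew-symmetric drift is usually considered helpful, since at a saddle with one unstable direction it cannot decrease the unstable eigenvalue (Lee & Seo, 2022). Our instances have many unstable directions.

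**Non-Self-Adjoint Operators.** We borrow two classical ideas from the completeness theory of operators with sectorial numerical range (Gohberg & Krein, 1969). One is the use of Phragmén–Lindelöf estimates. The other is fractional integration as the extremal example. Kahan (1973) found a related logarithmic effect for nearly Hermitian matrices, and Lemma C.1 is in the spirit of Domar (1958). Our contribution is to realize the extremal example exactly inside gradient tracking, and to prove matching finite-time bounds for indefinite Hessians.

## 2 Problem Formulation and Preliminaries

### 2.1 Notations

Norms are Euclidean or operator norms, and $\varrho$ is the spectral radius. For a matrix $Y$, let $\operatorname{Re}Y=(Y+Y^*)/2$ and $\operatorname{Im}Y=(Y-Y^*)/(2\mathrm i)$. An $N\times N$ matrix acts on stacked vectors $x=(x_1,\dots,x_N)$ through the agent index. The vectors $\varepsilon_1,\varepsilon_2$ are the first two standard basis vectors of $\mathbb C^N$. Unless stated otherwise, the positive constants $c,C$, and those hidden in $\mathcal O$ and $\Theta$, depend only on the two mixing matrices.

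### 2.2 Distributed Optimization

We take $N\ge2$ and use the network model of Anonymous (n.d.).

**Assumption 2.1.** *The matrices $\mathbf R,\mathbf C$ are nonnegative with positive diagonals, $\mathbf R\mathbf 1=\mathbf 1$, and $\mathbf 1^\top\mathbf C=\mathbf 1^\top$. The graph of $\mathbf R$ has a spanning tree, and the graph of $\mathbf C$ is strongly connected.*

By Perron–Frobenius theory, each matrix has the simple eigenvalue $1$ and all other eigenvalues in the open unit disc. There are $u\ge0$ and $v>0$, each with entries summing to $N$, such that $u^\top\mathbf R=u^\top$ and $\mathbf Cv=v$. Put

$$\kappa=\frac{u^\top v}{N}>0,\quad \hat x=\frac{u^\top x}{N},\quad \mathbf S=(I-\mathbf C)(I-\mathbf R),\quad p=(I-\mathbf R)^\top\mathbf 1,\quad q=(I-\mathbf C)\mathbf 1 .$$

The rows and columns of $\mathbf S$ sum to zero, as do the entries of $p$ and $q$. If $\mathbf Sx=0$, then $(I-\mathbf R)x$ is a multiple of $v$ orthogonal to $u$, so it is zero. Hence $\mathbf S$ is invertible on $\mathbf 1^\perp$. Let $\mathbf G$ be its Moore–Penrose inverse.

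### 2.3 Saddle Points

**Definition 2.2.** *An instance consists of objectives $f_i(x)=\frac12x^\top H_ix$ on $\mathbb R^d$ with symmetric $H_i$. With $H=\frac1N\sum_iH_i$ and $B_i=H_i-H$, we require*

$$\|H\|\le L,\qquad \|B_i\|\le\zeta,\qquad \lambda_{\min}(H)\le-\gamma .$$

The origin is then a strict saddle, that is, a critical point with a direction of negative curvature. Throughout, $\beta=\alpha\gamma$.

**Assumption 2.3.** *We have $0<\zeta\le L$, $0<\gamma\le c_*L$ and $0<\alpha\le c_*/L$, where $c_*>0$ is a sufficiently small constant depending only on $\mathbf R,\mathbf C$.*

## 3 The Algorithm and Its Exponent

The method of Anonymous (n.d.) starts with $y_i^0=\nabla f_i(x_i^0)$ and iterates

$$\begin{aligned}
x_i^{k+1}&=\sum_jR_{ij}x_j^k-\alpha\min\{1,c_0/\|y_i^k\|\}\,y_i^k+n_i^k,\\
y_i^{k+1}&=\sum_jC_{ij}y_j^k+\nabla f_i(x_i^{k+1})-\nabla f_i(x_i^k).
\end{aligned}\tag{2}$$

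Once every $\mathcal K_0$ iterations, the $n_i^k$ are independent $\mathcal N(0,\theta^2I/d)$ vectors. At all other times they are zero. The value $c_0=\infty$ means no clipping.

We place all agents at the saddle, where they rest until the first injection. We restart the clock right after it, so that $x_i^0\sim\mathcal N(0,\theta^2I/d)$. The **escape time** is

$$\tau=\min\{k: F(\hat x^k)\le-\gamma\theta^2\}.$$

This target corresponds to moving about one noise radius along a direction of curvature $-\gamma$.

Let $\mathcal H=\operatorname{diag}(H_i)$ and $w=\alpha(y-\mathcal Hx)$, so that $\mathbf 1^\top w=0$. Without noise and clipping, (2) is the linear map

$$\mathcal J(x,w)=\big((\mathbf R-\alpha\mathcal H)x-w,\ \ \mathbf Cw+(\mathbf C-I)\alpha\mathcal Hx\big)\tag{3}$$

on the space $\{\mathbf 1^\top w=0\}$. In these coordinates, noise is added to $x$ only.

**Definition 3.1 (Escape exponent).** *Call $h=(h_1,\dots,h_N)$, with $h_i\in\mathbb C^N$, feasible if $\|h_i\|\le1$, $\sum_ih_i=0$, and every $\varepsilon_1^*h_i$ is real. Define*

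$$m(h)=1-\frac1N\sum_{i,j}G_{ij}\,(p_i\varepsilon_1+\alpha\zeta h_i)^*(q_j\varepsilon_1+\alpha\zeta h_j),\qquad a=\frac2\pi\max_{h\text{ feasible}}|\arg m(h)| .\tag{4}$$

The exponent depends only on the network and on $\alpha\zeta$.

**Proposition 3.2.** *Let Assumptions 2.1 and 2.3 hold.*

1. *If $\mathbf S$ is symmetric, then $a=0$. This includes the case $\mathbf C=\mathbf R^\top$.*
2. *If $\mathbf S$ is not symmetric, then $a=\Theta(\alpha^2\zeta^2)$.*
3. *Suppose all links are one-way: for every $i\ne j$, either $R_{ij}=C_{ij}=0$ or $R_{ji}=C_{ji}=0$. Then $\mathbf S$ is not symmetric, whatever the weights.*

The directed network in Appendix D.1 of Anonymous (n.d.) has $\mathbf C=\mathbf R^\top$, so it falls under case 1. All proofs are in the appendices.

## 4 Theoretical Analysis

Assumptions 2.1 and 2.3 hold throughout this section.

### 4.1 The Instability Rate of a Strict Saddle

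**Theorem 4.1 (Instability Rate).** *For every $d$,*

$$c\,\beta\,d^{-a-C\beta}\ \le\ \inf_{\text{instances}}\big(\varrho(\mathcal J)-1\big)\ \le\ C\beta\,d^{-a+C\beta}.$$

*In particular, the infimum is $\Theta(\beta d^{-a})$ whenever $\beta\log d\le1$.*

Every strict saddle is thus unstable. But if $a>C\beta$, its instability can vanish as $d\to\infty$ while the network, the stepsize and all curvature bounds stay fixed.

### 4.2 The Time Needed to Escape

**Theorem 4.2 (Lower Bound).** *For $d\ge C$, there is an instance with the following property. For every $c_0\in(0,\infty]$, $\theta>0$ and $\mathcal K_0\ge1$, with probability at least $1-1/d$,*

$$\tau>\min\big\{c\,\beta^{-1}(\log d)^{1+a-C\beta},\ d^{1/12}\big\}.$$

**Theorem 4.3 (Matching Upper Bound).** *Let $d\ge C$, $\beta\ge d^{-1/2}$ and $K=\lceil C\beta^{-1}(\log d)^{1+a+C\beta}\rceil$. Take $c_0=\infty$ and $\mathcal K_0>K$. On every instance, with probability at least $1-2/d$, we have $F(\hat x^K)\le-d\gamma\theta^2$, and hence $\tau\le K$.*

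The two bounds agree up to constants when $d^{-1/13}\le\beta\le1/\log\log d$. They also remain valid for any target decrease between $\gamma\theta^2$ and $d\gamma\theta^2$.

A smaller stepsize lowers $a$ but raises $1/\beta$. Let $\tau^\star$ be the least $K$ for which some choice of $\alpha\le c_*/L$, $c_0$, $\theta$ and $\mathcal K_0$ gives $\Pr(\tau\le K)\ge1/2$ on every instance.

**Corollary 4.4 (Optimal Tuning).** *Let $\zeta=L$, $d\ge C$ and $\log\log d\le L/\gamma\le d^{1/13}$. Then*

$$\tau^\star=\begin{cases}\Theta\big(\frac L\gamma\log d\big)&\text{if }\mathbf S\text{ is symmetric},\\[2pt] \Theta\big(\frac L\gamma\log d\,\sqrt{\log\log d}\big)&\text{otherwise.}\end{cases}$$

Table 1: Worst-case orders on quadratic saddles, in the parameter ranges stated above.

| Method | Instability rate | Escape time | Best stepsize |
|---|---|---|---|
| Gradient descent | $\alpha\gamma$ | $\frac{\log d}{\alpha\gamma}$ | $\frac L\gamma\log d$ |
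| Tracking, $\mathbf S$ symmetric | $\alpha\gamma$ | $\frac{\log d}{\alpha\gamma}$ | $\frac L\gamma\log d$ |
| Tracking, $\mathbf S$ not symmetric | $\alpha\gamma\,d^{-a}$ | $\frac{\log^{1+a}d}{\alpha\gamma}$ | $\frac L\gamma\log d\sqrt{\log\log d}$ |

**Remark 4.5.** In Theorem 4.2, the coordinates on which the objectives depend stay in a bounded ball. Multiplying the common part $F$ by a smooth cutoff far outside this ball makes it bounded below, with an arbitrarily small Hessian Lipschitz constant. The lower bound therefore applies to smooth, bounded-below objectives of the kind considered by Anonymous (n.d.).

That paper takes $\alpha,\theta\asymp\epsilon$, $\gamma\asymp\sqrt\epsilon$ and a target decrease of order $\epsilon^2$. For $d\ge\epsilon^{-20}$, our bound shows that this decrease can take $\Omega(\epsilon^{-3/2}\log d)$ iterations with high probability, rather than $\mathcal O(1/\epsilon)$. This particular gap is elementary and already occurs for $a=0$. The exponent $a$ is the further obstruction that appears once the stepsize is raised.

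## 5 Examples

### 5.1 Circulant Networks

Let $\mathbf R,\mathbf C$ be circulant, with eigenvalues $\hat R_l,\hat C_l$ on the $l$-th Fourier mode. Then $p=q=0$. By Parseval's identity, $m(h)$ lies in the convex hull of $1$ and the numbers

$$m_l=1-\frac{\alpha^2\zeta^2}{(1-\hat R_l)(1-\hat C_l)},\qquad l=1,\dots,N-1 .$$

The choice $h_j=e^{2\pi\mathrm ijl/N}\varepsilon_2$ attains $m_l$. Under Assumption 2.3, it follows that $a=\frac2\pi\max_l|\arg m_l|$. For the directed triangle with all weights $1/2$,

$$a=\frac2\pi\arctan\frac{2\sqrt3\,\alpha^2\zeta^2}{3-2\alpha^2\zeta^2}.$$

### 5.2 Three Agents with an Exponent Close to One

Assumption 2.3 keeps $a$ small. The slow instances also exist at larger stepsizes.

**Theorem 5.1.** *For every $b\in(0,1)$, there are a three-agent network satisfying Assumption 2.1 and a number $\mu>0$ such that the following hold for $\alpha=\mu/L$.*

1. *Suppose the $f_i$ have $L$-Lipschitz gradients and $F$ is bounded below. Then (2), without noise or clipping, satisfies $\sum_k(\|\nabla F(\hat x^k)\|^2+\|x^k-\mathbf 1\hat x^k\|^2)<\infty$.*
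2. *Let $\gamma\le cL$ and $d\ge C$. Among quadratics with $\|H_i\|\le L$ and $\lambda_{\min}(H)\le-\gamma$, there is one with $\varrho(\mathcal J)\le1+C\beta d^{-b}$. There is also one on which, for every $c_0,\theta,\mathcal K_0$, with probability at least $1-1/d$,*
$$\tau>\min\{c\beta^{-1}(\log d)^{1+b},\ d^{1/12}\}.$$

## 6 Conclusions

For quadratic objectives in the stated parameter range, gradient tracking escapes saddles at the centralized speed exactly when $(I-\mathbf C)(I-\mathbf R)$ is symmetric. Otherwise it loses, in the worst case, a power of $d$ in the instability rate and a power of $\log d$ in time. Clipping does not remove the latter loss.

Our hard instances are finely tuned, and we make no claim about typical data. We have not tracked how the constants depend on the network. Whether Theorem 4.3 extends to nonquadratic objectives with the same exponent remains open.

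## References

S. A. Alghunaim, H. Cai, and A. H. Sayed. On the spectral dependence of decentralized stochastic gradient tracking. arXiv:2611.07958, 2026.

Anonymous. Gradient clipping accelerates saddle avoidance in distributed optimization. Manuscript under double-blind review, n.d.

A. Daneshmand, G. Scutari, and V. Kungurtsev. Second-order guarantees of distributed gradient algorithms. *SIAM Journal on Optimization*, 30(4), 2020.

Y. Domar. On the existence of a largest subharmonic minorant of a given function. *Arkiv för Matematik*, 3, 1958.

I. C. Gohberg and M. G. Krein. *Introduction to the Theory of Linear Nonselfadjoint Operators*. AMS, 1969.

C. Jin, P. Netrapalli, R. Ge, S. M. Kakade, and M. I. Jordan. On nonconvex optimization for machine learning: Gradients, stochasticity, and saddle points. *Journal of the ACM*, 68(2), 2021.

W. Kahan. Every $n\times n$ matrix $Z$ with real spectrum satisfies $\|Z-Z^*\|\le\|Z+Z^*\|(\log_2n+0.038)$. *Proceedings of the AMS*, 39, 1973.

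J. Lee and I. Seo. Non-reversible metastable diffusions with Gibbs invariant measure I: Eyring–Kramers formula. *Probability Theory and Related Fields*, 182, 2022.

S. Pu, W. Shi, J. Xu, and A. Nedić. Push–pull gradient methods for distributed optimization in networks. *IEEE Transactions on Automatic Control*, 66(1), 2021.

M. Simchowitz, A. El Alaoui, and B. Recht. On the gap between strict-saddles and true convexity: An $\Omega(\log d)$ lower bound for eigenvector approximation. arXiv:1704.04548, 2017.

I. Tziotis, C. Caramanis, and A. Mokhtari. Second order optimality in decentralized non-convex optimization via perturbed gradient tracking. *NeurIPS*, 2020.

S. Vlaski and A. H. Sayed. Distributed learning in non-convex environments—Part II: Polynomial escape from saddle-points. *IEEE Transactions on Signal Processing*, 69, 2021.

W. Xian and H. Huang. Finding local minima efficiently in decentralized optimization. *NeurIPS*, 2023.

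## A Preliminary Results

We allow complex Hermitian $H_i$. Identifying $\mathbb C^n$ with $\mathbb R^{2n}$ turns them into real symmetric matrices and preserves norms and spectral radii.

### A.1 Normal Form

Let $\bar y=\mathbf 1^\top y/N$, $g=\alpha\nabla F(\hat x)$ and $e=(e_x,e_y)=(x-\mathbf 1\hat x,\ \alpha(y-v\bar y))$. Then $u^\top e_x=0$ and $\mathbf 1^\top e_y=0$. Since $\bar y$ is the mean of the local gradients,

$$\alpha y=v\Big(g+\frac\alpha N\sum_iH_ie_{x,i}\Big)+e_y.$$

One step without noise or clipping gives $x^+-x=(\mathbf R-I)e_x-\alpha y$ and

$$\hat x^+=\hat x-\frac{u^\top\alpha y}N,\qquad e_x^+=\mathbf Re_x-\Big(I-\frac{\mathbf 1u^\top}N\Big)\alpha y,\qquad e_y^+=\mathbf Ce_y+\Big(I-\frac{v\mathbf 1^\top}N\Big)\alpha\mathcal H(x^+-x).$$

Substituting for $\alpha y$, we obtain

$$\hat x^+=\hat x-\kappa g+\mathcal De,\qquad e^+=\mathcal Ae+\mathcal Eg.\tag{5}$$

The blocks of $\mathcal A,\mathcal D,\mathcal E$ are polynomials in the matrices $\alpha H_i$, with coefficients determined by the network. When the $\alpha\|H_i\|$ are bounded, so are the change of coordinates $(x,w)\mapsto(\hat x,e)$ and its inverse, uniformly in $d$.

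Write $\mathcal A_0,\mathcal D_0,\mathcal E_0$ for the values at $H_i=0$. The matrix $\mathcal A_0$ is block triangular, with diagonal blocks $\mathbf R|_{u^\perp}$ and $\mathbf C|_{\mathbf 1^\perp}$, so $\varrho(\mathcal A_0)<1$. The subspace $\{e_y=0\}$ contains the range of $\mathcal E_0$, is invariant under $\mathcal A_0$, and is annihilated by $\mathcal D_0$. Hence

$$\mathcal D_0\mathcal A_0^j\mathcal E_0=0\qquad(j\ge0).\tag{6}$$

We also use the following robustness property:

$$\sum_j\|\mathcal A^j\|\le\Gamma,\quad\|\mathcal A'-\mathcal A\|\le\frac1{2\Gamma}\quad\Longrightarrow\quad\|\mathcal A'^j\|\le\Gamma\Big(1-\frac1{2\Gamma}\Big)^j.\tag{7}$$

Indeed, the norm $|e|=\sum_j\|\mathcal A^je\|$ satisfies $\|e\|\le|e|\le\Gamma\|e\|$ and $|\mathcal A'e|\le|e|-\|e\|/2$.

**Lemma A.1.** *Under Assumption 2.3, every orbit of $\mathcal J$ satisfies*

$$\|(\hat x^k,e^k)\|\le C\Big(\|(\hat x^0,e^0)\|+\sum_{l<k}\|g^l\|\Big),\tag{8}$$

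$$\alpha F(\hat x^k)\le\alpha F(\hat x^0)-\frac\kappa2\sum_{l<k}\|g^l\|^2+C\|e^0\|^2.\tag{9}$$

*Proof.* We have $e^k=\mathcal A^ke^0+\sum_{j<k}\mathcal A^j\mathcal Eg^{k-1-j}$. By (7), the powers of $\mathcal A$ decay geometrically. Summing (5) gives (8).

By (6) and (7), $\sum_j\|\mathcal D\mathcal A^j\mathcal E\|\le C\alpha L$. In the $\ell_2$ norm over times $l<k$, Young's inequality gives $\|\mathcal De\|_2\le C\|e^0\|+C\alpha L\|g\|_2$. Now sum the inequality

$$\alpha F(\hat x^+)-\alpha F(\hat x)\le\langle g,-\kappa g+\mathcal De\rangle+\frac{\alpha L}2\|-\kappa g+\mathcal De\|^2 .$$

For small $c_*$, this yields (9). ∎

### A.2 The Matrix $M$

Define

$$M=I-\frac1N\sum_{i,j}G_{ij}(p_iI+\alpha B_i)(q_jI+\alpha B_j).$$

**Lemma A.2.**

1. *For each complex unit vector $\xi$, there is a feasible $h$ with $\xi^*M\xi=m(h)$.*
2. *For feasible $h$, put $B_i^h=\zeta\big(h_i\varepsilon_1^*+\varepsilon_1h_i^*-(\varepsilon_1^*h_i)I\big)$. These matrices are Hermitian, sum to zero, and have norm at most $\zeta$. Their matrix $M_h$ satisfies $\varepsilon_1^*M_h\varepsilon_1=m(h)$.*
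3. *If $H=0$ and $\varrho(\mathcal A)<1$, then $\kappa I-\mathcal D(I-\mathcal A)^{-1}\mathcal E=M^{-1}$.*

*Proof.* (1) The vectors $\xi$ and $B_i\xi/\zeta$ span a space of dimension at most $N$. Embed it isometrically in $\mathbb C^N$ with $\xi\mapsto\varepsilon_1$, and let $h_i$ be the image of $B_i\xi/\zeta$.

(2) If $h_i=(t,r)$ with $t\in\mathbb R$, then $B_i^h=\zeta\begin{pmatrix}t&r^*\\ r&-tI\end{pmatrix}$. This matrix has norm $\zeta\|h_i\|$ and maps $\varepsilon_1$ to $\zeta h_i$. It depends real-linearly on $h_i$.

(3) Call the left side $W$. Add the same constant vector $g/\alpha$ to all local gradients. Then (5) holds with constant $g$. It has a solution with constant $e$ and $x^k=e_x+k\mathbf 1r$, where $r=-Wg$. Eliminating $y$ from the iteration gives

$$x^{k+2}-(\mathbf R+\mathbf C)x^{k+1}+\mathbf C\mathbf Rx^k+\alpha\mathcal H(x^{k+1}-x^k)=0 .$$

Therefore $(\mathbf Se_x)_j=-(q_jI+\alpha B_j)r$. Averaging the identity $\alpha y^0=\mathbf Rx^0-x^1$ over the agents gives

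$$-g=r+\frac1N\sum_i(p_iI+\alpha B_i)e_{x,i}=Mr .$$

The last step uses $\sum_i(p_iI+\alpha B_i)=0$, which removes the component of $e_x$ along $\mathbf 1$. Thus $MWg=g$ for every $g$. ∎

Part 3 with $B_i=0$, together with (6), gives $m(0)=1/\kappa$. Under Assumption 2.3, it follows that

$$m(h)=1/\kappa+\mathcal O(\alpha\zeta),\qquad M=I/\kappa+\mathcal O(\alpha\zeta).\tag{10}$$

### A.3 Proof for Proposition 3.2

The terms of (4) involving $p$ or $q$ are real, so

$$\operatorname{Im}m(h)=-\frac{\alpha^2\zeta^2}N\sum_{i,j}G_{ij}\operatorname{Im}(h_i^*h_j).$$

If $\mathbf S$ is symmetric, then so is $\mathbf G$, and this sum vanishes. Otherwise, choose real $r,r'\perp\mathbf 1$ with entries in $[-\frac12,\frac12]$ and $r^\top(\mathbf G-\mathbf G^\top)r'\ne0$. For $h_i=(r_i+\mathrm ir_i')\varepsilon_2$, the sum equals this nonzero number. With (10), parts 1 and 2 follow.

For part 3, the diagonal entries of $\mathbf S$ are nonnegative. If $i\ne j$ and $R_{ij}=C_{ij}=0$, then $S_{ij}=\sum_{l\ne i,j}C_{il}R_{lj}\ge0$. Symmetry would therefore make every entry of $\mathbf S$ nonnegative. Its rows sum to zero, so we would have $\mathbf S=0$. This contradicts its invertibility on $\mathbf 1^\perp$. ∎

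## B Proofs for the Slow Instances

The construction has three steps:

- We choose a triangular matrix $T$ with a narrow numerical range, norm of order one, and very small eigenvalues.
- We choose Hessians whose averaged dynamics approximate $T$.
- We remove the approximation error exactly by a fixed-point argument. This step is needed because the eigenvalues of $T$ are highly sensitive to perturbations.

### B.1 The Construction

**Lemma B.1.** *Let $h$ be feasible, with $\phi=|\arg m(h)|\in(0,\pi/2)$. Let $\mathcal A_h$ be the matrix in (5) for $H_i=B_i^h$. Suppose that $\alpha\zeta$, $1/\operatorname{Re}m(h)$ and $\sum_j\|\mathcal A_h^j\|$ are at most $\Gamma$. Constants in this lemma may also depend on $\Gamma$.*

*If $\beta\le c$ and $b:=2\phi/\pi-C\beta>0$, then for every $n\ge1$ there are real symmetric $H_i$ of size $4Nn$ with $\|B_i\|\le\zeta$, $\|H\|\le C\gamma$, $\lambda_{\min}(H)\le-\gamma$, and*

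$$\|\mathcal J^k\|\le C(1+\beta k)\exp\big(\ell+C\beta k\,\ell^{-b}\big)\qquad(k\ge0,\ 1\le\ell\le n).\tag{11}$$

*Proof.* **Step 1: the triangular matrix.** Let $\Sigma$ be the $n\times n$ lower shift, and set

$$t(z)=(n-(n-1)z)^{-b},\qquad T=t(\Sigma).$$

On the closed unit disc, $|t|\le1$ and $|\arg t|\le\pi b/2$. The matrix $T$ is the compression of multiplication by $t$ on $L^2$ of the circle to polynomials of degree below $n$. Hence $D=(\operatorname{Re}T)^{1/2}$ is positive definite, $\|D\|\le1$, and $Y_0=D^{-1}TD^{-1}$ satisfies

$$\operatorname{Re}Y_0=I,\qquad\|\operatorname{Im}Y_0\|\le\tan(\pi b/2).$$

On the arc $|\arg z|\le1/n$, we have $|t(z)|\ge1/2$ and $|n^{-1/2}\sum_{j<n}z^j|^2\ge n/4$. Testing $\operatorname{Re}T$ on the constant unit vector therefore gives $\|D\|\ge c$.

Let $\gamma'=C'\gamma$, with $C'$ fixed in Step 2. Put $\beta'=\alpha\gamma'$ and $Z=I+\beta'T$. Conjugation by $\operatorname{diag}(r^j)$ replaces $\Sigma$ by $r\Sigma$. With $r=1-\ell/(2n)$, this gives

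$$\|Z^k\|\le r^{-n}\max_{|z|=r}|1+\beta't(z)|^k\le\exp(\ell+2\beta'k\,\ell^{-b}).\tag{12}$$

Also, $\widetilde Z=DZD^{-1}=I+\beta'D^2Y_0$ is within $C\beta$ of $I$.

**Step 2: a family of instances.** On $(\mathbb C^N\oplus\mathbb C^N)\otimes\mathbb C^n$, take

$$B_i=(B_i^h\oplus\overline{B_i^h})\otimes I_n,\qquad\text{so that}\qquad M=(M_h\oplus\overline{M_h})\otimes I_n .$$

By Lemma A.2, $M_h$ is invertible. The vector $\eta=M_h\varepsilon_1/\sqrt{|m(h)|}$ satisfies $\eta^*M_h^{-1}\eta=\overline{m(h)}/|m(h)|$ and $c\le\|\eta\|\le C$. Label $(\eta,0)$ and $(0,\bar\eta)$ as $\eta_\pm$, so that the quadratic form of $(M_h\oplus\overline{M_h})^{-1}$ equals $e^{\pm\mathrm i\phi}$ at $\eta_\pm$.

Let $\mathcal B$ be the closed ball of complex matrices $Y$ with $\|Y-Y_0\|\le\delta$, where

$$\delta\le\tfrac12,\qquad(1+\tan\phi)\,\delta\le\phi-\pi b/2.\tag{13}$$

For $Y\in\mathcal B$, condition (13) makes both matrices

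$$P_\pm=\frac12\Big(\frac{\operatorname{Re}Y}{\cos\phi}\pm\frac{\operatorname{Im}Y}{\sin\phi}\Big)$$

positive semidefinite. Set $U=\eta_+\otimes P_+^{1/2}+\eta_-\otimes P_-^{1/2}$. This matrix is continuous in $Y$, and

$$U^*M^{-1}U=e^{\mathrm i\phi}P_++e^{-\mathrm i\phi}P_-=Y,\qquad cI\preceq U^*U=\frac{\|\eta\|^2\operatorname{Re}Y}{\cos\phi}\preceq CI .$$

Define

$$H=-\gamma'UD^2U^*,\qquad H_i=H+B_i .$$

Since $\|D\|\ge c$, a sufficiently large constant $C'$ gives $\lambda_{\min}(H)\le-\gamma$ and $\|H\|\le C\gamma$.

**Step 3: exact correction.** The matrices $\mathcal A,\mathcal D,\mathcal E$ of this instance are within $C\beta$ of those for $H_i=B_i$. By (7), $\|\mathcal A^j\|\le C(1-c)^j$. Hence

$$\Psi(Y)=\kappa U^*U-\sum_{j\ge0}U^*\mathcal D\mathcal A^j\mathcal E\,U\widetilde Z^{-j-1}$$

converges and is continuous on $\mathcal B$. Replacing $\widetilde Z$ by $I$, and $\mathcal A,\mathcal D,\mathcal E$ by their values for $H_i=B_i$, changes it by at most $C''\beta$. By Lemma A.2(3), the result of these replacements is $U^*M^{-1}U=Y$.

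The constant $C''$ does not depend on $\delta$, $b$ or $n$. Take $\delta=C''\beta$, and choose the constant in the definition of $b$ so that (13) holds. Then $Y\mapsto Y_0+Y-\Psi(Y)$ maps $\mathcal B$ continuously into itself. Brouwer's theorem gives $Y\in\mathcal B$ with $\Psi(Y)=Y_0$. We fix this instance.

It remains to bound its orbits. Put $\sigma=DU^*\hat x$, so that $g=-\beta'UD\sigma$. Define

$$\mathcal Y=-\beta'\sum_{j\ge0}\mathcal A^j\mathcal EUDZ^{-j-1},\qquad e'=e-\mathcal Y\sigma .$$

Then $\|\mathcal Y\|\le C\beta$ and $\mathcal YZ=\mathcal A\mathcal Y-\beta'\mathcal EUD$. Since $DZ^{-j-1}=\widetilde Z^{-j-1}D$, we also have

$$\kappa\beta'DU^*UD+DU^*\mathcal D\mathcal Y=\beta'D\Psi(Y)D=\beta'T .$$

Substituting these identities in (5) gives the exact equations

$$\sigma^+=Z\sigma+DU^*\mathcal De',\qquad e'^{+}=(\mathcal A-\mathcal YDU^*\mathcal D)e' .$$

By (7), $e'$ decays geometrically. For an initial state of norm one, it follows that $\|\sigma^k\|\le C\max_{l\le k}\|Z^l\|$. Finally, $\|e\|$ and $\|\hat x^+-\hat x\|$ are at most $C(\beta\|\sigma\|+\|e'\|)$. Summing and applying (12) proves (11). ∎

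Under Assumption 2.3, we apply this lemma to a maximizer in (4). By (7) and (10), $\Gamma$ can be taken to be a network constant. If $a\le C\beta$, we use instead the one-dimensional instance $H_i=-\gamma$. For it, (8) and Grönwall's inequality give $\|\mathcal J^k\|\le Ce^{C\beta k}$. In both cases, (11) holds with $b=\max\{0,a-C\beta\}$.

### B.2 Proof for the Right Inequality in Theorem 4.1

For $d\ge4N$, take $\ell=n=\lfloor d/(4N)\rfloor$ and pad the Hessians with zeros. The added coordinates contribute eigenvalues of modulus at most one. By (11),

$$\varrho(\mathcal J)\le\exp(C\beta n^{-b})\le1+C\beta d^{-b}.$$

For $d<4N$, use the one-dimensional instance, padded in the same way. ∎

### B.3 Proof for Theorem 4.2

Take $n=\lceil\log d\rceil$ and $\ell=(\log d)/40$, and pad the Hessians with zeros. The added coordinates affect neither $F$ nor the trackers, so all norms below refer to the original coordinates.

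Let $K=\min\{c\beta^{-1}(\log d)^{1+b},d^{1/12}\}$. For small $c$ and large $d$, (11) gives $\|\mathcal J^k\|\le d^{1/16}$ for $k\le K$.

At most $K+1$ injections occur by time $K$. Each has at most $4N^2n$ relevant Gaussian entries, of variance $\theta^2/d$. By the chi-square tail bound, with probability at least $1-1/d$ all these injections have norm at most $\theta d^{-1/2}\log d$. We work on this event.

**Case 1: $\alpha c_0\ge\theta d^{-1/4}$.** Up to time $K$, the unclipped trajectory satisfies

$$\|(x^k,w^k)\|\le(K+1)\,d^{1/16}\,\theta d^{-1/2}\log d\le\theta d^{-1/3}.$$

Thus $\alpha\|y_i^k\|\le C\theta d^{-1/3}\le\alpha c_0$. Clipping never acts, so this is the actual trajectory.

**Case 2: $\alpha c_0<\theta d^{-1/4}$.** Mixing with $\mathbf R$ does not increase $\max_i\|x_i\|$. For $k\le K$, we therefore have

$$\max_i\|x_i^k\|\le(K+1)\,\theta\,(d^{-1/4}+d^{-1/2}\log d)\le4\theta d^{-1/6}.$$

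In both cases, $F(\hat x^k)\ge-C\gamma\theta^2d^{-1/3}>-\gamma\theta^2$ for all $k\le K$. ∎

## C Proofs for the Matching Guarantees

We show that the resolvent can be large only in a narrow sector. A Phragmén–Lindelöf estimate then controls it inside the sector. Finally, a winding-number argument shows that this control is incompatible with growth that is too slow.

### C.1 A Subharmonic Estimate

**Lemma C.1.** *There is an absolute constant $C_0$ with the following property. Given $\psi\in[0,\frac12]$ and $\Lambda\ge1$, there is $t_1\in[1,\frac{2\psi}\pi\log\Lambda+C_0]$ for which the following holds. Let $X\ge t_1$, and let $\upsilon$ be continuous on $[0,X]\times[-1,1]$ and subharmonic inside. Suppose that*

$$\upsilon\le\Lambda,\qquad\upsilon(X,\cdot)\le0,\qquad\upsilon(t,\vartheta)\le\log\frac1{|\vartheta|-\psi}\quad\text{for }|\vartheta|>\psi .$$

*Then $\upsilon(t_1,\cdot)\le C_0$.*

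*Proof.* For $j\ge5$, let $I_j=\{|\vartheta|\le\psi+2^{-j}\}$ and $\nu_j=\pi/(2(\psi+2^{1-j}))$. On $I_j$ we have $\cos(\nu_j\vartheta)\ge2^{-j}$. Outside the interior of $I_j$, we have $\upsilon\le j$. Call $t$ *$j$-good* if $\upsilon(t,\vartheta)\le4^j\cos(\nu_j\vartheta)$ on $I_j$.

Let $J\ge5$ be minimal with $4^J\ge2\Lambda$, and let $\nu=\pi/(2(\psi+2^{-J}))$. The function

$$\omega(t,\vartheta)=\frac2\pi\arctan\frac{\cos\nu\vartheta}{\sinh\nu t}$$

is harmonic and nonnegative on $(0,X]\times I_J$, with boundary value $1$ on the left side. The maximum principle gives $\upsilon\le J+\Lambda\omega$ there. Since $\omega(1,\vartheta)\le\cos(\nu_J\vartheta)$ and $J2^J+\Lambda\le4^J$, the point $t=1$ is $J$-good.

Now suppose that $t$ is $j$-good, with $j\ge6$. The maximum principle on $[t,X]\times I_j$ gives

$$\upsilon(t+r,\vartheta)\le j+4^je^{-\nu_jr}\cos(\nu_j\vartheta).$$

On the larger interval $I_{j-1}$, it follows that

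$$\upsilon(t+r,\vartheta)\le\big(j2^{j-1}+4^je^{-\nu_jr}\big)\cos(\nu_{j-1}\vartheta).$$

Thus $t+r_j$ is $(j-1)$-good, where

$$r_j=\frac{\log4-\log(1-j2^{1-j})}{\nu_j}=\frac{2\psi}\pi\log4+\mathcal O(j2^{-j}).$$

Take $t_1=1+\sum_{j=6}^Jr_j$. It satisfies the stated bound and is $5$-good, so $\upsilon(t_1,\cdot)\le4^5$. ∎

### C.2 The Resolvent

Fix an instance, and let $\phi=\pi a/2$. Write $z=1+s$ and

$$\mathcal P(z)=(z-\mathbf C)(z-\mathbf R)+s\alpha\mathcal H .$$

Split the agent space into the span of $\mathbf 1/\sqrt N$ and its orthogonal complement. The diagonal blocks of $\mathcal P$ are $s(sI+\alpha H)$ and $\mathbf S|_{\mathbf 1^\perp}+\mathcal O(|s|)$. The off-diagonal blocks are the row $s(p_iI+\alpha B_i)_i/\sqrt N$ and the column $s(q_jI+\alpha B_j)_j/\sqrt N$.

For $|s|\le s_*$, a small network constant, the Schur complement is therefore $s(sM(s)+\alpha H)$. Here $M(s)$ is rational and analytic in this disc, with $M(s)=M+\mathcal O(|s|)$. Define

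$$V(s)=s\big(sM(s)+\alpha H\big)^{-1},\qquad\Omega=\{0<|s|\le s_*,\ \operatorname{Re}s\ge0\}.$$

Let $\mathcal X(z)$ be the $xx$-block of $(z-\mathcal J)^{-1}$. Eliminating $w$ in (3) gives $\mathcal P\mathcal X=z-\mathbf C$. For small $s_*$, we have $\|s(z-\mathbf C)^{-1}\|\le C$ on $\Omega$. Hence

$$V(s)=\frac{s^2}N\mathbf 1^\top\mathcal X(z)(z-\mathbf C)^{-1}\mathbf 1,\qquad\|V(s)\|\le C|s|\,\|(z-\mathcal J)^{-1}\|.\tag{14}$$

By Lemma A.2(1) and (10), for every unit $\xi$ the number $\xi^*M\xi$ has modulus at least $c$ and argument in $[-\phi,\phi]$. Moreover, $\xi^*H\xi$ is real. So there is a constant $C_1$ such that, for $s\in\Omega$ and $\delta>0$ with $\pm\arg s\ge\phi+C_1|s|+\delta$,

$$\pm\operatorname{Im}\xi^*(sM(s)+\alpha H)\xi\ge c\,\delta|s|,\qquad\text{and hence}\qquad\|V(s)\|\le C/\delta.\tag{15}$$

We choose $s_*$ small first, and then $c_*$ small relative to it. This ensures $\beta\le s_*$, $\phi+C_1s_*\le\frac12$, and, by (10),

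$$\|V(s)-\kappa I\|\le\kappa/2\qquad(|s|=s_*).\tag{16}$$

In particular, $\|V\|\le C$ on the part of $\Omega$ where $|\arg s|\ge1$.

**Lemma C.2.** *Let $s_0>0$ and $\Lambda\ge1$. Suppose that $V$ has no pole and $\|V\|\le e^\Lambda$ on $\{s\in\Omega:|s|\ge s_0,\ |\arg s|\le1\}$. Then $\beta\le Cs_0\Lambda^{a+C\beta}$.*

*Proof.* Put $\psi=\phi+C_1\beta$. Take $t_1$ from Lemma C.1, and set $s_1=s_0e^{t_1}\le Cs_0\Lambda^{2\psi/\pi}$. It suffices to show that $s_1\ge c\beta$. We may assume $s_1\le\beta/4$.

**A bound on the arc $|s|=s_1$.** The function $\upsilon_0=\log(\|V\|/C_2)$ is subharmonic on the part of $\Omega$ where $|s|\ge s_0$. By (15) and (16), we can choose the constant $C_2\ge1$ so that

- $\upsilon_0\le0$ when $|s|=s_*$ or $|\arg s|\ge1$;
- $\upsilon_0\le-\log(|\arg s|-\psi)$ when $|s|\le\beta$ and $|\arg s|>\psi$.

Let $A\ge0$ be the maximum of the positive part of $\upsilon_0$ on the arc $|s|=s_1$. By the maximum principle, $\upsilon_0\le A$ for $s_1\le|s|\le s_*$. Apply Lemma C.1 to

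$$\upsilon=\upsilon_0-2A\operatorname{Re}(s)/\beta,\qquad s=s_0e^{t+\mathrm i\vartheta},\qquad X=\log(\beta/s_0).$$

The condition at $t=X$ holds because $2\cos1>1$. We obtain $A\le C_0+2As_1/\beta\le C_0+A/2$. Thus $\|V\|\le C$ on the arc $|s|=s_1$.

**The winding number.** Choose a unit vector $\xi$ with $\alpha H\xi=-\lambda\xi$ and $\lambda\ge\beta$. Put $\varphi(s)=\xi^*(sM(s)+\alpha H)^{-1}\xi$. Using the eigenvector equation once on each side of the inverse gives

$$\lambda\varphi(s)=-1+\frac s\lambda\,\xi^*\big(M(s)V(s)M(s)-M(s)\big)\xi .$$

Suppose that $s_1/\beta$ is below a sufficiently small constant. Then $\operatorname{Re}\varphi<0$ on the arc $|s|=s_1$. Traverse the boundary of $\Omega\cap\{|s|\ge s_1\}$ counterclockwise from $-\mathrm is_*$, following $\arg\varphi$ continuously.

1. On the outer arc, (16) keeps $\arg\varphi$ within $\pi/6$ of $-\arg s$. It moves from $(0,\pi)$ into $(-\pi,0)$.
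2. On the positive imaginary axis, (15) gives $\operatorname{Im}\varphi<0$. The argument stays in $(-\pi,0)$.
3. On the inner arc, $\operatorname{Re}\varphi<0$. The argument stays in $(-3\pi/2,-\pi/2)$.
4. On the negative imaginary axis, (15) gives $\operatorname{Im}\varphi>0$. The argument stays in $(-2\pi,-\pi)$.

The winding number is $-1$. This contradicts the argument principle, since $\varphi$ has no pole in the region. ∎

### C.3 Proof for the Left Inequality in Theorem 4.1

List, with multiplicity, the eigenvalues $1+\pi_j$ of $\mathcal J$ with $\pi_j\in\Omega$ and $|\arg\pi_j|\le1$. There are at most $2Nd$ of them. Since $|1+\pi_j|\ge1+|\pi_j|/2$, each satisfies $|\pi_j|\le2(\varrho(\mathcal J)-1)$.

The rational function $V$ is bounded on the imaginary axis near $0$, so it has no pole at $0$. By (14) and (15), the function

$$V(s)\prod_j\frac{s-\pi_j}{s+\bar\pi_j}$$

is analytic on the closed half-disc. Its norm is at most $C$ on the boundary, and hence throughout.

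For any positive $s_0\ge4(\varrho(\mathcal J)-1)$, it follows that $\|V(s)\|\le C3^{2Nd}$ when $s\in\Omega$ and $|s|\ge s_0$. Lemma C.2 with $\Lambda=Cd$ gives $s_0\ge c\beta d^{-a-C\beta}$. This holds for every such $s_0$, which proves the claim. ∎

### C.4 Proof for Theorem 4.3

We first show that $\max_{l\le K}\|\mathcal J^l\|>d^5$. Suppose not, and let $\Lambda=5\log d\le K$. Submultiplicativity gives $\|\mathcal J^k\|\le e^\Lambda(1+2\Lambda/K)^k$ for all $k$.

For $|\arg s|\le1$ and $|s|\ge s_0:=8\Lambda/K$, the Neumann series gives $\|(1+s-\mathcal J)^{-1}\|\le4e^\Lambda/|s|$. By (14) and Lemma C.2,

$$\beta K\le C(\log d)^{1+a+C\beta}.$$

This is false if the leading constant in the definition of $K$ is large enough.

Let $\Phi_k$ be the $xx$-block of $\mathcal J^k$. For a general initial state, (3) gives

$$x^k=\Phi_kx^0-\sum_{j<k}\Phi_{k-1-j}\mathbf C^jw^0,\qquad w^k=\mathbf C^kw^0+\sum_{j<k}\mathbf C^j(\mathbf C-I)\alpha\mathcal Hx^{k-1-j}.$$

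The powers of $\mathbf C$ decay geometrically on $\mathbf 1^\perp$. Hence $\|\mathcal J^k\|\le C\max_{l\le k}\|\Phi_l\|$, and some $l\le K$ has $\|\Phi_l\|\ge cd^5$.

In the actual run, $w^0=0$ and $x^0$ is Gaussian. With probability at least $1-2/d$, we have $\|x^0\|\le2\sqrt N\theta$, and the component of $x^0$ along a top right singular vector of $\Phi_l$ has size at least $\theta d^{-3/2}$. On this event, $\|x^l\|\ge cd^{7/2}\theta$.

Since $K\le d$, inequality (8) and Cauchy–Schwarz give $\sum_{k<K}\|g^k\|^2\ge cd^6\theta^2$. By (9),

$$\alpha F(\hat x^K)\le C\theta^2-cd^6\theta^2\le-d\theta^2 .$$

The claim follows from $\alpha\gamma\le1$. ∎

### C.5 Proof for Corollary 4.4

Here $\beta\log\log d\le1$, so the terms $C\beta$ in the exponents affect only constants. If $\mathbf S$ is symmetric, then $a=0$, and the two theorems give the claim with $\alpha=c_*/L$.

Otherwise, put $\mu=\alpha L$, so that $a=\Theta(\mu^2)$. For every $\mu>0$,

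$$\mu^{-1}\exp(c\mu^2\log\log d)\ge c'\sqrt{\log\log d}.$$

For large $d$, the term $d^{1/12}$ exceeds the claimed bound. Theorem 4.2 thus gives the lower bound. Theorem 4.3 with $\mu=c_*/\sqrt{\log\log d}$ gives the upper bound. ∎

## D Proof for Theorem 5.1

Choose $\delta\in(0,\frac12)$ with $1-\frac4\pi\arctan\delta>b$. Let $\Pi$ be the cyclic permutation matrix of size three. For small $\eta>0$, set

$$\mathbf C=\tfrac13\mathbf 1\mathbf 1^\top,\qquad\mathbf R=I-\eta\Big(I-\mathbf C+\frac\delta{\sqrt3}(\Pi-\Pi^\top)\Big),\qquad\mu^2=\eta\,(1-\delta^2/2).$$

Both matrices are positive and doubly stochastic, so $u=v=\mathbf 1$. On $\mathbf 1^\perp$, the matrix $\mathbf R$ is normal with eigenvalues $1-\eta(1\pm\mathrm i\delta)$. Below, $o(1)$ refers to $\eta\to0$.

**Part 1.** We use root-mean-square norms over the agents, and write $\|\cdot\|_2$ for the $\ell_2$ norm over times $k<K$. Let $\Delta=\hat x^+-\hat x$ and $r=\alpha\bar y-g$, so that $\Delta=-g-r$. The Lipschitz condition gives

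$$\|r\|\le\mu\|e_x\|,\qquad e_x^+=\mathbf Re_x-e_y,\qquad\|e_y^+\|\le\mu\big(\|\Delta\|+2\eta\|e_x\|+\|e_y\|\big).$$

Summing over time yields

$$\|e_x\|_2\le\frac{1+o(1)}\eta\big(\|e_y\|_2+\|e^0\|\big),\qquad\|e_y\|_2\le(1+o(1))\mu\|\Delta\|_2+C\|e^0\|.\tag{17}$$

Fix $\eta$ small enough that $\mu\le\delta^2/8$ and that (17) implies $\|r\|_2\le(1-\delta^2/4)\|\Delta\|_2+C\|e^0\|$. Then

$$\alpha F(\hat x^K)-\alpha F(\hat x^0)\le\sum_{k<K}\Big(\langle g^k,\Delta^k\rangle+\frac\mu2\|\Delta^k\|^2\Big)\le-\frac{\delta^2}8\|\Delta\|_2^2+C\|e^0\|^2 .$$

Since $F$ is bounded below, $\Delta$ is square summable. By (17), so are $e$, $r$ and $g$. This proves part 1.

**Part 2.** Define $\zeta<L$ by $\alpha^2\zeta^2=\eta(1-\delta^2)$. One of the Fourier vectors in Section 5.1 gives

$$m(h)=1-\frac{1-\delta^2}{1+\mathrm i\delta}=\frac{\delta(\delta+\mathrm i)}{1+\mathrm i\delta},\qquad\arg m(h)=\frac\pi2-2\arctan\delta .$$

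The estimates of part 1 use the initialization only through the fact that $\bar y$ is the mean local gradient. They therefore hold for every $e^0$. Apply them to $H_i=B_i^h$, for which $F=0$. Every orbit of $\mathcal A_h$ is then square summable, so $\varrho(\mathcal A_h)<1$.

Lemma B.1 now applies, with a constant $\Gamma$ determined by the network. For $\gamma\le cL$, its exponent exceeds $b$, and its instances satisfy $\|H_i\|\le\zeta+C\gamma\le L$. The proofs in Sections B.2 and B.3 use only the conclusions of Lemma B.1, so they give both assertions of part 2. ∎
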